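\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\MI}{\mathsf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rc}{R_{\mathrm{com}}}
\newcommand{\Ri}{R_{\mathrm{ind}}}
\newcommand{\RR}{\mathcal{R}}

\title{\bf Sharp Bit Rates for Distributed Online Parameter Estimation\\ in High-Dimensional Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
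A group of $m$ agents observes streams of Gaussian linear regression data with $p$ unknown parameters. How many bits must they broadcast to keep their mean squared error within a factor $1+\epsilon$ of centralized least squares at all large times? For zero-mean isotropic features, we prove that the cost per doubling of time is
\[
\frac p2\Big(1+\frac m\epsilon\Big)\qquad\text{or}\qquad \frac p2\Big(\frac{m-1}{\epsilon}-\frac{\epsilon}{m-1}\Big),
\]
according to whether the agents hold one public estimate or each holds its own (with $\epsilon<m-1$). The lower bounds hold in every dimension, on every graph, and for all interactive protocols without a free timing channel. With shared randomness, they are attained up to a factor $1+o(1)$ as $p\to\infty$, on the complete graph and on large graphs with a small connected dominating set. For heterogeneous features with known limiting second moments and a general target on the error covariance, the cost of a public estimate on the complete graph is given by an explicit convex program, in the limit of many outputs.
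\end{abstract}

\section{Introduction}
When data arrive at many agents over time, each agent would like to be nearly as accurate as a center that sees every sample. It needs this accuracy whenever its estimate is used, and not only at a deadline. Since transmissions are costly, the basic question is how little communication achieves this.

Consensus-based recursive estimators usually exchange real vectors at every step \cite{kar}. The method of \cite{sahu} retains an error of order $1/t$ with slightly more than $\sqrt t$ such exchanges. Xin, Chiu and Sundaram \cite{xin}, whose model we use, analyze periodic averaging of least squares statistics. They bound the error in finite time and use the bound to choose when communication stops. These works give trade-offs for particular algorithms. For a single deadline, the optimal number of bits in Gaussian mean estimation is known up to constant factors \cite{duchi,braverman,cai}. Exact single-deadline rates are known for the scalar Gaussian CEO problem with separate encoders \cite{oohama,ptr} and for its vector version with a trace constraint \cite{xu}. With a covariance constraint, the vector version has, to our knowledge, only bounds in general \cite{ekrem}. For interactive averaging in which every node needs the result, \cite{su} finds the exact rate for two nodes and bounds for more. The closest causal results concern Gauss--Markov sources, with one encoder \cite{tanaka} or with separate encoders and a fusion center \cite{kostina}. The multi-encoder bound of \cite{kostina} is for a scalar source and is shown to be tight for identical sensors.

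In this paper, we find the optimal trade-off for the online problem, including its constant, in high dimension. Theorem~\ref{thm:common} treats a public estimate, with arbitrary interaction, non-commuting information matrices and covariance targets. Theorem~\ref{thm:ind} treats any number of identical agents that each use their own data as well as the messages. In that case interaction turns out to be unnecessary. Theorem~\ref{thm:graph} extends the result to a class of sparse graphs, and Theorem~\ref{thm:finite} gives a finite time lower bound on the bits spent before a stopping time. The proofs track, for each agent, the Fisher information that it has collected but not yet revealed. This matrix must be small for the estimate to be accurate, and keeping it small costs bits at a rate proportional to its inverse. The matching algorithm releases information at exactly the required speed. We use several established tools, and credit each where it appears.

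\section{Notation}
We write $A^\top$ for the transpose and $\preceq$ for the positive semidefinite order. The spectral, Frobenius and nuclear norms are $\|A\|$, $\|A\|_F$ and $\|A\|_*$. Entropy, differential entropy, mutual information and relative entropy, all in nats, are $\Ent$, $\ent$, $\MI$ and $\KL$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{Problem formulation}
There are $m\ge2$ agents. At each time $t=1,2,\dots$, agent $i$ observes a pair $(x_{i,t},y_{i,t})$ with
\[
y_{i,t}=\Theta x_{i,t}+\eta_{i,t},
\]
where $\Theta\in[-1,1]^{l\times n}$ is unknown. Let $p=nl$ and $\beta_{i,t}=\sum_{\tau\le t}x_{i,\tau}x_{i,\tau}^\top$. The following assumption is in force throughout.

\begin{assumption}
The vectors $x_{i,t}\sim\N(\mu_{i,t},\sigma_x^2I_n)$ and $\eta_{i,t}\sim\N(0,I_l)$ are all independent, and $\sigma_x>0$. The means are deterministic and bounded, and the limits
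\[
F_i=\sigma_x^2I_n+\lim_{t\to\infty}\frac1t\sum_{\tau\le t}\mu_{i,\tau}\mu_{i,\tau}^\top
\]
exist. We write $F=\sum_iF_i$.
\end{assumption}

This is the model of \cite{xin}, with the data scaled to unit noise variance and with the added requirement that the limits exist. By the \emph{standard case} we mean $\mu_{i,t}=0$ and $\sigma_x=1$, so that $F_i=I_n$.

\begin{definition}\label{def:protocol}
In a \emph{protocol}, the agents have a shared random seed $\omega$ and independent private seeds. After the samples of time $t$ arrive, they broadcast finitely many bits, one at a time. The seed $\omega$ and the earlier bits determine who speaks next, or that the time step is over. Each bit is a function of $\omega$, the earlier bits, and the speaker's samples and private seed. Let $\Pi_t$ be the string of bits sent up to the end of step $t$, and $N_t$ its length. The \emph{rate} of the protocol, in bits per doubling of time, is
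\[
\limsup_{t\to\infty}\ \sup_\Theta\ \frac{\E N_t}{\log_2t}.
\]
A \emph{common estimate} at time $t$ is a function of $(\Pi_t,\omega)$. An \emph{individual estimate} of agent $j$ may also use the samples and private seed of agent $j$.
\end{definition}

\begin{remark}
A protocol in which bits reach only the speaker's neighbors in a graph is a special case, so our lower bounds hold on every graph. Variable-length prefix-free messages are allowed. A data-dependent decision to stay silent must be paid for in bits. Without some such convention, one pulse at a chosen time in $[t,2t]$ would carry $\log_2t$ bits.
\end{remark}

The error covariance of an estimate $\hat\Theta_t$ is the $n\times n$ matrix
\[
D_t=\tfrac1l\,\E\big[(\hat\Theta_t-\Theta)^\top(\hat\Theta_t-\Theta)\big].
\]
Centralized least squares has $tD_t\to F^{-1}$. A \emph{target} is a norm $\phi$ on symmetric matrices such that $\phi(A)\le\phi(B)$ whenever $0\preceq A\preceq B$, and $\phi(F^{-1})<1$. An estimate \emph{meets} the target if
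\[
\limsup_{t\to\infty}\ \sup_\Theta\ \phi(tD_t)\le1 .
\]
Our main example is
\[
\phi_\epsilon(D)=\frac{\|D\|_*}{(1+\epsilon)\tr F^{-1}},
\]
which asks for $1+\epsilon$ times the centralized mean squared error. The choice $\phi(D)=\|D_0^{-1/2}DD_0^{-1/2}\|$ imposes a covariance constraint $D_0$.

Let $\Rc(\phi)$ be the infimum of the rates of protocols with a common estimate that meets $\phi$. Let $\Ri(\phi)$ be the same infimum when every agent needs an individual estimate that meets $\phi$. Protocols may depend on the distribution of the features. We will compare $\Rc(\phi)$ with
\begin{equation}\label{eq:program}
\begin{aligned}
\RR(\phi)=\min_{Q_1,\dots,Q_m}\quad&\frac p2+\frac l2\sum_{i=1}^m\tr\big(F_iQ_i^{-1}-I_n\big)\\
\text{subject to}\quad&0\prec Q_i\preceq F_i,\qquad F-\sum_iQ_i\in\mathcal C_\phi,
\end{aligned}
\end{equation}
where $\mathcal C_\phi=\{J\succ0:\phi(J^{-1})\le1\}$. The set $\mathcal C_\phi$ is closed, and it is convex because matrix inversion is operator convex. The program is feasible, and its objective is strictly convex and blows up at singular $Q_i$. It therefore has a unique minimizer. Let $\kappa$ be the largest eigenvalue of the matrices $F_iQ_i^{-1}$ at this minimizer.

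\section{A Distributed Online Estimation Algorithm with Gradual Release}
Each agent keeps a statistic that holds the information it has not yet reported. At geometrically spaced times it splits off a small independent piece and broadcasts it. The split is Gaussian data thinning \cite{thinning}. The split is random, so the piece can be delivered with finitely many bits by channel simulation \cite{sfrl}.

Fix $Q_1,\dots,Q_m$ feasible in \eqref{eq:program}, a spacing $\zeta>0$, a margin $\delta\ge0$ and a starting time $u_0$. Define
\[
u_k=u_0(1+\zeta)^k,\qquad t_k=\lceil u_k\rceil,\qquad v_k=u_k-u_{k-1}\qquad(k\ge0),
\]
with $u_{-1}=t_{-1}=0$. By simultaneous diagonalization, there are invertible $T_i$ and diagonal $\Lambda_i$ with
\[
F_i=T_iT_i^\top,\qquad(1+\delta)(F_i-Q_i)=T_i\Lambda_iT_i^\top .
\]
Let $J=\sum_iT_i\Lambda_iT_i^\top$. Agent $i$ treats the entries of $\Theta T_i$ separately. For an entry in column $c$, put $f=\Lambda_i(c,c)$ and
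\[
(w_0,B_0)=(u_0,\,fu_1),\qquad(w_k,B_k)=\big((1-f)u_k,\ f\zeta u_k\big)\quad(k\ge1),\qquad\rho_k=\frac{B_k}{w_k}.
\]
Here $w_k$ is the information held just before report $k$, and $B_k$ is the information released by it. Note that $B_0+\dots+B_k=fu_{k+1}$. We require $f(1+\zeta)<1$, which is equivalent to $\rho_k<1$. Entries with $f=0$ have report zero and are not transmitted.

\begin{algorithm}[h]
\caption{Gradual release}\label{alg}
\begin{algorithmic}[1]
\State Set $a_i=0\in\mathbb R^{l\times n}$ for every $i$, and $\bar\Theta_{-1}=0$
\For{$k=0,1,2,\dots$, at time $t_k$,}
\For{each agent $i$}
\State Compute the least squares estimate $z_{i,k}$ of $\Theta$ from its samples in $(t_{k-1},t_k]$
\State $a_i\gets a_i+v_kz_{i,k}T_i$
\State Deliver a random report $b_{i,k}$ with independent entries $\N(\rho_ka,(1-\rho_k)B_k)$,
\Statex \hspace{3.2em}where $a$ is the corresponding entry of $a_i$
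\State $a_i\gets a_i-b_{i,k}$
\EndFor
\State For $t_k\le t<t_{k+1}$, output $\bar\Theta_k=\big(\sum_i\sum_{k'\le k}b_{i,k'}T_i^\top\big)(u_{k+1}J)^{-1}$
\EndFor
\end{algorithmic}
\end{algorithm}

The delivery step is carried out by Lemma~\ref{lem:sim} for common estimates and by Lemma~\ref{lem:side} for individual estimates.

\section{Analysis of the Error and the Communication Cost}
\subsection{Limits That Apply to Every Protocol}
We begin with a fact about the features.

\begin{lemma}\label{lem:features}
Let $\Delta=\beta_{i,t}-\beta_{i,t-\tau}$ with $n\le\tau\le t$. Each diagonal entry of $\Delta^{-1}$ is stochastically dominated by $1/(\sigma_x^2\chi^2_{\tau-n+1})$. If $t\to\infty$ with $\tau/t$ bounded away from zero, then $\Delta/\tau\to F_i$ in probability and $\tau\E\Delta^{-1}\to F_i^{-1}$.
\end{lemma}
\begin{proof}
Write $\Delta=X^\top X$ with $X\in\mathbb R^{\tau\times n}$. Then $1/\Delta^{-1}(c,c)$ is the squared distance from column $c$ of $X$ to the span of the other columns. Given those columns, it is $\sigma_x^2$ times a noncentral chi-square variable with $\tau-n+1$ degrees of freedom, which dominates the central one. Next, $\E\Delta/\tau\to F_i$, and the entries of $\Delta/\tau$ have variance $O(1/\tau)$. By the first claim, $\tau\Delta^{-1}$ is bounded in $L^2$ for large $\tau$, so its mean converges as well.
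\end{proof}

In all lower bounds, the entries of $\Theta$ are drawn independently with density $\cos^2(\pi\theta/2)$ on $[-1,1]$, and expectations include this draw. This density has Fisher information $\pi^2$. Bounds on $\E N_t$ and $\phi(tD_t)$ that hold for every $\Theta$ also hold after averaging, since $\phi$ is convex.

Let $Z$ consist of $\omega$ and all features of all agents at all times. Define
\[
\G_t=\sigma(\Pi_t,\Theta,Z),\qquad W_{i,t}=\sum_{\tau\le t}\eta_{i,\tau}x_{i,\tau}^\top,\qquad\tilde W_{i,t}=W_{i,t}-\E[W_{i,t}\mid\G_t].
\]
The \emph{withheld information} of agent $i$ is
\[
P_{i,t}=\tfrac1l\,\E\big[\tilde W_{i,t}^\top\tilde W_{i,t}\big],\qquad0\preceq P_{i,t}\preceq\E\beta_{i,t}.
\]
We need the rectangle property of protocols (see, e.g., \cite{bjks}).

\begin{lemma}\label{lem:product}
Given $\Theta$, $Z$ and any initial segment of $\Pi_t$, the $m$ tuples formed by an agent's noise up to time $t$ and its private seed are independent.
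\end{lemma}
\begin{proof}
They are independent given $(\Theta,Z)$. The event that $\Pi_t$ begins with a given string is an intersection of $m$ events, the $i$th of which involves only the $i$th tuple.
\end{proof}

The next lemma shows that withheld information is lost to the estimator. It is a van Trees inequality \cite{gill}, applied to a transcript as in \cite{barnes}.

\begin{lemma}\label{lem:error}
Let $\mathcal S=\emptyset$ for a common estimate and $\mathcal S=\{j\}$ for an individual estimate of agent $j$. If $D_t$ is finite, then
\[
D_t\succeq M_t^{-1},\qquad M_t=\pi^2I_n+\sum_i\E\beta_{i,t}-\sum_{i\notin\mathcal S}P_{i,t}.
\]
\end{lemma}
\begin{proof}
Let $g$ be the prior density. The gradient in $\Theta$ of the log joint density of $\Theta$ and the data is $V=\nabla\ln g(\Theta)+\sum_iW_{i,t}$. Since $g$ vanishes on the boundary of the box, $V$ has mean zero given the data and the seeds. Integration by parts gives $\E[\Theta^\top V]=-lI_n$. Hence
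\[
\E[(\hat\Theta_t-\Theta)^\top V]=lI_n,\qquad\E[V^\top V]=l\Big(\pi^2I_n+\sum_i\E\beta_{i,t}\Big).
\]
Let $V'$ be the conditional mean of $V$ given $\G_t$ and the noise and seeds of the agents in $\mathcal S$. The error $\hat\Theta_t-\Theta$ is a function of these, so the first identity also holds for $V'$. By Lemma~\ref{lem:product}, $V-V'=\sum_{i\notin\mathcal S}\tilde W_{i,t}$, and the summands are uncorrelated. Thus $\E[V'^\top V']=lM_t$. The second moment matrix of $(\hat\Theta_t-\Theta,\ V')$ is therefore $l\left[\begin{smallmatrix}D_t&I_n\\ I_n&M_t\end{smallmatrix}\right]\succeq0$. Taking a Schur complement completes the proof.
\end{proof}

Given $\omega$, the possible values of $\Pi_t$ form a prefix-free set. Kraft's inequality gives
\begin{equation}\label{eq:kraft}
(\ln2)\,\E N_t\ \ge\ \Ent(\Pi_t\mid Z)=\MI(\Theta;\Pi_t\mid Z)+\Ent(\Pi_t\mid\Theta,Z).
\end{equation}
Also, if some function of $Y$ estimates $\Theta$ with mean squared Frobenius error at most $pd$, then the Gaussian maximum entropy bound gives
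\begin{equation}\label{eq:theta}
\MI(\Theta;Y)\ \ge\ \ent(\Theta)-\tfrac p2\ln(2\pi ed)\ \ge\ \tfrac p2\ln\tfrac1d-Cp .
\end{equation}
We now bound the last term of \eqref{eq:kraft} using the same matrices $P_{i,t}$. The telescoping below is familiar from sequential rate--distortion theory \cite{tanaka}, and the bound on each increment is the worst additive noise lemma \cite{diggavi}.

\begin{lemma}\label{lem:bits}
Let $n+2\le s_1<\dots<s_K$ be integers, and suppose $\E N_{s_K}<\infty$. Then every $P_{i,s_k}$ is positive definite, and
\[
\begin{aligned}
\Ent(\Pi_{s_K}\mid\Theta,Z)\ \ge\ \frac l2\sum_{i=1}^m\Big[&\E\ln\det\beta_{i,s_1}-\ln\det\E\beta_{i,s_K}\\
&+\sum_{k=1}^{K-1}\E\ln\det\big(I_n+(\beta_{i,s_{k+1}}-\beta_{i,s_k})P_{i,s_k}^{-1}\big)\Big].
\end{aligned}
\]
\end{lemma}
\begin{proof}
Let $\eta_i$ be the noise of agent $i$ up to time $s_K$. These are independent given $(\Theta,Z)$, so
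\[
\Ent(\Pi_{s_K}\mid\Theta,Z)\ge\sum_i\MI(\eta_i;\Pi_{s_K}\mid\Theta,Z).
\]
Fix $i$, and write $A_k=W_{i,s_k}$, $\mathcal A_k=\G_{s_k}$ and $\mathcal A_0=\sigma(\Theta,Z)$. The entropy $\ent(A_k\mid\mathcal A_0)=\frac l2\E\ln\det(2\pi e\beta_{i,s_k})$ is finite by Lemma~\ref{lem:features}. Conditioning on bits lowers it by at most $(\ln2)\E N_{s_K}$. So all entropies below are finite, and $P_{i,s_k}\succ0$. The chain rule and data processing give
\[
\begin{aligned}
\MI(\eta_i;\Pi_{s_K}\mid\Theta,Z)&\ge\sum_{k=1}^K\big[\ent(A_k\mid\mathcal A_{k-1})-\ent(A_k\mid\mathcal A_k)\big]\\
&=\ent(A_1\mid\mathcal A_0)-\ent(A_K\mid\mathcal A_K)+\sum_{k=1}^{K-1}\big[\ent(A_{k+1}\mid\mathcal A_k)-\ent(A_k\mid\mathcal A_k)\big].
\end{aligned}
\]
Since $\ent(A_K\mid\mathcal A_K)\le\frac l2\ln\det(2\pi e\E\beta_{i,s_K})$, the two end terms give the first two terms of the claim.

For the $k$th increment, write $A_{k+1}=A_k+\Xi X$. The columns of $\Xi$ are the new noise vectors and the rows of $X$ are the new features. The matrix $\Xi$ is independent of $(A_k,\mathcal A_k)$, so the increment equals $\MI(\Xi;A_{k+1}\mid\mathcal A_k)$. Put $P=P_{i,s_k}$ and $\tilde A=\tilde W_{i,s_k}$. Future features are independent of the past, so $\tilde A$ is independent of $X$. From $A_{k+1}$ and $\mathcal A_k$ we can form the estimate
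\[
(\tilde A+\Xi X)(P+X^\top X)^{-1}X^\top
\]
of $\Xi$. Given $X$, the second moment matrix of its error, averaged over the $l$ rows, is $(I+XP^{-1}X^\top)^{-1}$. By the maximum entropy bound and concavity of $\ln\det$, the increment is at least
\[
\tfrac l2\E\ln\det(I+XP^{-1}X^\top)=\tfrac l2\E\ln\det(I_n+X^\top XP^{-1}).\qedhere
\]
\end{proof}

A protocol may talk in bursts, so $P_{i,t}/t$ need not converge. Averaging over logarithmic time deals with this.

\begin{proposition}\label{prop:limit}
For every protocol of finite rate, there are matrices $0\prec Q_i\preceq F_i$ with the following properties.
\begin{enumerate}
\item[(a)] $\displaystyle\limsup_{t\to\infty}\frac{\Ent(\Pi_t\mid\Theta,Z)}{\ln t}\ge\frac l2\sum_i\tr(F_iQ_i^{-1}-I_n)$.
\item[(b)] If an estimate meets the target $\phi$, and $\mathcal S$ is as in Lemma~\ref{lem:error}, then $F-\sum_{i\notin\mathcal S}Q_i\in\mathcal C_\phi$.
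\end{enumerate}
\end{proposition}
\begin{proof}
Let $L$ be the left side of (a). It is finite by \eqref{eq:kraft}. Fix $\zeta\in(0,1)$, take $s_k=\lceil s_0(1+\zeta)^k\rceil$ with $s_0$ large, and put $Q_{i,k}=P_{i,s_k}/s_k$. Along some subsequence of values of $K$, the averages of $Q_{i,1},\dots,Q_{i,K-1}$ converge for all $i$. Call the limits $Q_i^\zeta$. They satisfy $0\preceq Q_i^\zeta\preceq F_i$.

Let $\zeta'=(1-\zeta)\zeta$. By Lemma~\ref{lem:features}, $\beta_{i,s_{k+1}}-\beta_{i,s_k}\succeq\zeta's_kF_i$ with probability tending to one. For $Q\succ0$,
\begin{equation}\label{eq:integral}
\ln\det(I_n+\zeta'F_iQ^{-1})=\int_0^{\zeta'}\tr\big(F_i(Q+uF_i)^{-1}\big)\,du\ \ge\ \zeta'\tr\big(F_i(Q+\zeta F_i)^{-1}\big).
\end{equation}
The right side is bounded, continuous and convex on $Q\succeq0$. Insert this in Lemma~\ref{lem:bits}, apply Jensen's inequality over $k$, and divide by $\ln s_K=K\ln(1+\zeta)+O(1)$. Since $\zeta'/\ln(1+\zeta)\ge1-\zeta$, we obtain
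\[
L\ \ge\ \frac l2\sum_i\Big[(1-\zeta)\tr\big(F_i(Q_i^\zeta+\zeta F_i)^{-1}\big)-n\Big].
\]
Let $\zeta\to0$ along a sequence on which every $Q_i^\zeta$ converges to some $Q_i$. Finiteness of $L$ forces $Q_i\succ0$, and (a) follows.

For (b), Lemma~\ref{lem:error} shows that, for every $c>1$ and all large $k$, the matrix
\[
M_{s_k}/s_k=F-\sum_{i\notin\mathcal S}Q_{i,k}+o(1)
\]
lies in the closed convex set $c^{-1}\mathcal C_\phi$. Membership passes to the limits of averages, and then we let $c\to1$.
\end{proof}

\subsection{The Cost of a Common Estimate}
To deliver the reports we use the Poisson functional representation of Li and El Gamal. The proof of \cite[Theorem~1]{sfrl} selects a sample by a positive integer index whose expected binary logarithm is at most $\KL(\mathsf P\|\mathsf Q)/\ln2+2$. Encoding the index with Elias's universal code \cite{elias} gives the following statement.

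\begin{lemma}\label{lem:sim}
Suppose that a sender knows a distribution $\mathsf P$ and everyone knows a distribution $\mathsf Q$. Using fresh shared randomness, the sender can give everyone the same exact sample from $\mathsf P$ with a prefix-free message of expected length at most
\[
\KL(\mathsf P\|\mathsf Q)/\ln2+C\ln\big(2+\KL(\mathsf P\|\mathsf Q)\big).
\]
\end{lemma}

We first analyze Algorithm~\ref{alg} in a \emph{reference model}, in which all entries of all the matrices $(z_{i,k}-\Theta)T_i$ are independent and have law $\N(0,1/v_k)$.

\begin{lemma}\label{lem:split}
In the reference model, consider one entry $\vartheta$ of $\Theta T_i$ with $f>0$. Its reports are independent, with laws $\N(B_k\vartheta,B_k)$. Just before report $k$, the stored value $a$ has law $\N(w_k\vartheta,w_k)$ and is independent of the earlier reports. If $\hat\vartheta$ is an unbiased estimate of $\vartheta$ that is independent of $a$, then
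\begin{equation}\label{eq:kl}
\E\,\KL\Big(\N\big(\rho_ka,(1-\rho_k)B_k\big)\,\Big\|\,\N(B_k\hat\vartheta,B_k)\Big)=-\tfrac12\ln(1-\rho_k)+\tfrac12B_k\operatorname{Var}\hat\vartheta .
\end{equation}
\end{lemma}
\begin{proof}
Suppose $a\sim\N(w_k\vartheta,w_k)$, as is true for $k=0$. Since $B_k=\rho_kw_k$, the report $b$ has mean $B_k\vartheta$ and variance $\rho_k^2w_k+(1-\rho_k)B_k=B_k$. Also $\operatorname{Cov}(a,b)=B_k$, so $a-b$ is independent of $b$. It has mean $(w_k-B_k)\vartheta$ and variance $w_k-B_k$. As $w_{k+1}=w_k-B_k+v_{k+1}$, the first two claims follow by induction. The divergence in \eqref{eq:kl} equals
\begin{equation}\label{eq:klraw}
\tfrac12\big[-\ln(1-\rho_k)-\rho_k+(\rho_ka-B_k\hat\vartheta)^2/B_k\big],
\end{equation}
and the square has mean $\rho_kB_k+B_k^2\operatorname{Var}\hat\vartheta$.
\end{proof}

\begin{theorem}\label{thm:common}
For every target $\phi$ and all $m,n,l$,
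\[
\RR(\phi)\ \le\ \Rc(\phi)\ \le\ \RR(\phi)+Cm\kappa\sqrt{p\ln(2p)}.
\]
In particular, $\Rc(\phi)/\RR(\phi)\to1$ as $l\to\infty$ with the feature distribution and $\phi$ fixed. In the standard case, for all $m$ and all $0<\epsilon\le1$,
\[
\frac p2\Big(1+\frac m\epsilon\Big)\ \le\ \Rc(\phi_\epsilon)\ \le\ \frac p2\Big(1+\frac m\epsilon\Big)\bigg(1+C\sqrt{\frac{\ln(2p)}p}\bigg).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} An estimate that meets $\phi$ has mean squared error $O(1/t)$. By \eqref{eq:theta}, $\MI(\Theta;\Pi_t\mid Z)\ge\frac p2\ln t-O(1)$. The matrices of Proposition~\ref{prop:limit} are feasible in \eqref{eq:program} by part (b). Part (a) and \eqref{eq:kraft} then show that the rate is at least $\RR(\phi)$.

\emph{Error of the algorithm.} Run Algorithm~\ref{alg} with the minimizer of \eqref{eq:program}, with $\zeta\le1/(2\kappa)$ and with a small $\delta>0$. At $\delta=0$, the numbers $1/(1-f)$ are the eigenvalues of the matrices $F_iQ_i^{-1}$. Hence $f(1+\zeta)<1$ for small $\delta$.

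The block estimates $z_{i,k}$ are independent and unbiased. The rows of each are uncorrelated, with covariance $\E\Delta^{-1}$, where $\Delta$ is the Gram matrix of the block. By Lemma~\ref{lem:features}, we can take $u_0$ so large that $v_k\E\Delta^{-1}\preceq(1+\delta)F_i^{-1}$ for every block. Then every linear combination of block errors and splitting noises has variance at most $1+\delta$ times its variance in the reference model.

By Lemma~\ref{lem:split}, $\bar\Theta_k$ is unbiased, and its rows have covariance $(u_{k+1}J)^{-1}$ in the reference model. Every integer $t\in[t_k,t_{k+1})$ satisfies $t<u_{k+1}$. In the true model we therefore have
\[
tD_t\preceq(1+\delta)J^{-1}=\Big(F-\sum_iQ_i\Big)^{-1}\qquad\text{for all }t\ge t_0,
\]
and the target is met.

\emph{Cost of the algorithm.} Deliver $b_{i,k}$ by Lemma~\ref{lem:sim}. Let $\mathsf Q$ have independent entries $\N(B_k\hat\vartheta,B_k)$, where $\hat\vartheta$ is the corresponding entry of $\bar\Theta_{k-1}T_i$. The reports with $k=0$ have bounded expected length and do not affect the rate. For $k\ge1$, in the reference model, the terms $B_k\operatorname{Var}\hat\vartheta$ sum over all entries and agents to
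\[
l\zeta u_k\sum_i\tr\big(\Lambda_iT_i^\top(u_kJ)^{-1}T_i\big)=p\zeta .
\]
At $\delta=0$ we have $\rho_k=\zeta f/(1-f)\le\zeta\kappa$, and these values sum to $l\zeta\sum_i\tr(F_iQ_i^{-1}-I_n)$. Passing to the true model multiplies the mean of the square in \eqref{eq:klraw} by at most $1+\delta$. Using $-\ln(1-\rho)\le\rho/(1-\rho)$, the total expected divergence at time $t_k$ is at most
\[
\frac{\zeta\,\RR(\phi)}{1-\zeta\kappa}+o(1)\qquad\text{as }\delta\to0,
\]
uniformly in $k$ and $\Theta$. Since $\RR(\phi)\le m\kappa p/2$, this is at most $mp$ for small $\delta$. By Jensen's inequality, the logarithmic terms of Lemma~\ref{lem:sim} add at most $Cm\ln(2p)$ bits. There are $1/\log_2(1+\zeta)$ reporting times per doubling. Letting $\delta\to0$ gives
\begin{equation}\label{eq:rate}
\Rc(\phi)\le(1+C\zeta\kappa)\,\RR(\phi)+\frac{Cm\ln(2p)}{\zeta}.
\end{equation}
Take $\zeta=\sqrt{\ln(2p)/p}\,/(2\kappa)$.

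\emph{The standard case.} The program for $\phi_\epsilon$ is invariant under rotations and under permutations of the agents. Its unique minimizer therefore has the form $Q_i=qI_n$. The constraint reads $q\le\epsilon/(1+\epsilon)$. Hence $\RR(\phi_\epsilon)=\frac p2(1+m/\epsilon)$ and $\kappa=1+1/\epsilon$.
\end{proof}

The program also shows how heterogeneous features affect the cost.

\begin{proposition}\label{prop:hetero}
For all $F_1,\dots,F_m$, we have $\RR(\phi_\epsilon)\le\frac p2(1+m/\epsilon)$, and
\[
\lim_{\epsilon\to0}\ \epsilon\,\RR(\phi_\epsilon)=\frac{l\,\big(\sum_i\|F_i^{1/2}F^{-1}\|_*\big)^2}{2\tr F^{-1}} .
\]
\end{proposition}
\begin{proof}
For the first claim, take $Q_i=\epsilon F_i/(1+\epsilon)$. For the second, the inequality $(F-Q)^{-1}\succeq F^{-1}+F^{-1}QF^{-1}$ shows that feasible matrices satisfy $\sum_i\tr(F^{-1}Q_iF^{-1})\le\epsilon\tr F^{-1}$. By $\|AB\|_*\le\|A\|_F\|B\|_F$ and the Cauchy--Schwarz inequality,
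\[
\Big(\sum_i\|F_i^{1/2}F^{-1}\|_*\Big)^2\le\Big(\sum_i\tr(F_iQ_i^{-1})\Big)\Big(\sum_i\tr(F^{-1}Q_iF^{-1})\Big).
\]
This gives the lower bound on the limit. Equality holds for $Q_i=cF(F^{-1}F_iF^{-1})^{1/2}F$. As $\epsilon\to0$, this choice is feasible with $c=(1-o(1))\,\epsilon\tr F^{-1}/\sum_i\|F_i^{1/2}F^{-1}\|_*$.
\end{proof}

\begin{remark}
The term $p/2$ in \eqref{eq:program} pays for the new digits of $\Theta$ that become known in each doubling of time. The rest pays for describing the agents' noise. Proposition~\ref{prop:hetero} shows that zero means are the worst case for $\RR(\phi_\epsilon)$. When the $F_i$ are known, agent-dependent means never increase the leading cost of keeping up with the center.
\end{remark}

\subsection{The Cost of Individual Estimates}
An agent's own samples help it in two ways. They improve its estimate, and they let it decode shorter messages, as in Wyner--Ziv coding \cite{wz}. For the latter we use a form of the Poisson matching lemma of Li and Anantharam \cite{matching}, whose short proof we include.

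\begin{lemma}\label{lem:side}
Suppose that a sender knows a positive density $\mathsf P$ on $\mathbb R^p$, and each receiver $j$ knows a positive density $\mathsf Q_j$. Using fresh shared randomness, the sender can draw $U\sim\mathsf P$ and broadcast $L$ bits such that, given $U$, receiver $j$ fails to recover $U$ with probability at most $2^{-L}\mathsf P(U)/\mathsf Q_j(U)$.
\end{lemma}
\begin{proof}
Share a Poisson process of points $(u,\tau)$ with Lebesgue intensity on $\mathbb R^p\times\mathbb R_+$. Give the points independent uniform $L$-bit labels. The sender picks the point that minimizes $\tau/\mathsf P(u)$ and sends its label. The location $U$ of this point has density $\mathsf P$, and the minimum $\xi$ is an independent exponential variable of mean one. Receiver $j$ minimizes $\tau/\mathsf Q_j(u)$ among the points with that label. Given $(U,\xi)$, the other points form a Poisson process with at most the original intensity. The expected number of them that beat the sender's point is thus at most $2^{-L}\xi\,\mathsf P(U)/\mathsf Q_j(U)$.
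\end{proof}

\begin{theorem}\label{thm:ind}
In the standard case, let $0<\epsilon<m-1$. For every $p$,
\[
\Ri(\phi_\epsilon)\ \ge\ \frac p2\Big(\frac{m-1}\epsilon-\frac\epsilon{m-1}\Big).
\]
The ratio of the two sides tends to one as $p\to\infty$ with $m$ and $\epsilon$ fixed. This limit is attained with fixed-length messages, each of which depends only on the sender's samples and the shared seed.
\end{theorem}
\begin{proof}
Put $s=m/(1+\epsilon)$ and $f=(s-1)/(m-1)\in(0,1)$. The target asks each agent for mean squared error at most $(1+o(1))\,p/(st)$. The claimed rate equals
\begin{equation}\label{eq:indrate}
\frac{mp}2\Big(\frac f{1-f}+\frac fs\Big).
\end{equation}

\emph{Lower bound.} Let $Q_i$ be as in Proposition~\ref{prop:limit}, and let $q_i=\tr Q_i/n$. Part (b) and the inequality $\tr A^{-1}\ge n^2/\tr A$ give $m-\sum_{i\ne j}q_i\ge s$ for every $j$. Summing over $j$ shows that the average of the $q_i$ is at most $1-f$. Part (a) and convexity then give
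\begin{equation}\label{eq:first}
\limsup_{T\to\infty}\frac{\Ent(\Pi_T\mid\Theta,Z)}{\ln T}\ge\frac{mp}2\cdot\frac f{1-f}.
\end{equation}

Next we measure how much each agent learns from the others. Let $Y_{j,t}$ consist of the labels of agent $j$ up to time $t$ and its private seed. By the chain rule,
\[
\MI(\Theta;\Pi_T,Y_{j,T}\mid Z)=\sum_{t\le T}\MI(\Theta;y_{j,t}\mid\Pi_{t-1},Y_{j,t-1},Z)+\Gamma_j,
\]
where $\Gamma_j=\sum_{t\le T}\MI(\Theta;\Pi_t\mid\Pi_{t-1},Y_{j,t},Z)$. The left side is at least $\frac p2\ln T-O(1)$ by \eqref{eq:theta}.

An agent that is already accurate learns little from its next label. Let $\hat\Theta_{j,t-1}$ be its current estimate, and compare the law of $y_{j,t}$ with $\N(\hat\Theta_{j,t-1}x_{j,t},I_l)$. This bounds the $t$th summand by
\[
\tfrac12\E\|(\Theta-\hat\Theta_{j,t-1})x_{j,t}\|^2=\tfrac12\E\|\Theta-\hat\Theta_{j,t-1}\|_F^2\le\frac{(1+o(1))\,p}{2st}.
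\]
Comparison with $\N(0,I_l)$ bounds every summand by $p/2$, which handles small $t$. Therefore
\begin{equation}\label{eq:gamma}
\Gamma_j\ge\frac p2\Big(1-\frac1s-o(1)\Big)\ln T .
\end{equation}

Now expand $\Gamma_j$ bit by bit. Condition on $Z$ and on the bits sent before a bit $b$ of step $t$. This fixes the speaker $i$. The bit is a function of $Y_{i,t}$, so it contributes nothing to $\Gamma_i$. For $j\ne i$, Lemma~\ref{lem:product} gives $\Ent(b\mid\Theta,Y_{j,t})=\Ent(b\mid\Theta)$, and hence
\[
\MI(\Theta;b\mid Y_{j,t})\le\ln2-\Ent(b\mid\Theta).
\]
Sum over $j$, average over the conditioning, and sum over all bits. This yields
\[
(\ln2)\,\E N_T\ \ge\ \Ent(\Pi_T\mid\Theta,Z)+\frac1{m-1}\sum_j\Gamma_j .
\]
Since $(1-1/s)/(m-1)=f/s$, inequalities \eqref{eq:first} and \eqref{eq:gamma} give \eqref{eq:indrate}.

\emph{The protocol.} Fix a small $\zeta$, an integer $K$ and a slack $\nu>0$. Generate reports by Algorithm~\ref{alg} with $T_i=I_n$ and $\Lambda_i=fI_n$. After every $K$ reporting times, discard all reports and restart, taking the next nominal reporting time as the new $u_0$. The first block of each such epoch thus contains all samples seen so far.

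Deliver the reports by Lemma~\ref{lem:side}. Receiver $j$ uses the density $\mathsf Q_j$ with independent entries $\N(B_k\hat\vartheta,B_k)$. Here $\hat\vartheta$ is the corresponding entry of $z_{j,0}$ if $k=0$, and of
\[
\frac1{su_k}\Big(\sum_{k'\le k}v_{k'}z_{j,k'}+\sum_{i\ne j}\sum_{k'<k}b_{i,k'}\Big)\qquad\text{if }k\ge1 .
\]
The senders ignore what they receive, so decoding failures do not change the law of the reports. To bound the probability of a first failure in an epoch, we may therefore define $\mathsf Q_j$ using the true earlier reports.

In the reference model, $\hat\vartheta$ is unbiased and independent of the sender's stored value. Its variance is $1/u_0$ for $k=0$ and $1/(su_k)$ otherwise. By \eqref{eq:kl}, $\ln(\mathsf P(U)/\mathsf Q_j(U))$ is a sum of $p$ independent and identically distributed terms with mean
\[
d_0=-\tfrac12\ln\big(1-f(1+\zeta)\big)+\tfrac12f(1+\zeta),\qquad d_k=-\tfrac12\ln\Big(1-\frac{\zeta f}{1-f}\Big)+\frac{\zeta f}{2s}\quad(k\ge1).
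\]
Their variance is finite and depends only on $f,s,\zeta$. Use messages of $\lceil p(d_k+\nu)/\ln2\rceil$ bits. By Chebyshev's inequality, Lemma~\ref{lem:side} and a union bound over $Km(m-1)$ decodings, the probability of any failure in an epoch is at most some $\gamma_p$. This number does not depend on $u_0$ or $\Theta$, and $\gamma_p\to0$ as $p\to\infty$.

In the true model, given the features, the $mK$ matrices $\sqrt{v_k}(z_{i,k}-\Theta)$ are independent centered Gaussians. By Lemma~\ref{lem:features}, their covariances tend to the identity in probability as $u_0\to\infty$. Their joint law therefore converges in total variation to that of the reference model. So late epochs fail with probability at most $\gamma_p+o(1)$.

\emph{The estimates.} Let $\Theta^{\mathrm{loc}}$ be the least squares estimate from the first $t$ samples of agent $j$. For $t_k\le t<t_{k+1}$, the agent forms
\[
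\frac{t\,\Theta^{\mathrm{loc}}+\sum_{i\ne j}\sum_{k'\le k}b_{i,k'}}{t+(m-1)fu_{k+1}}
\]
from its decoded reports. It then projects this matrix onto the Frobenius ball of radius $2\sqrt{p/t}$ about $\Theta^{\mathrm{loc}}$.

With the true reports, the matrix before projection has mean squared error at most $(1+o(1))p/(st)$, by the variance comparison used for Theorem~\ref{thm:common}. If decoding succeeds and the ball contains $\Theta$, the projection does not increase the error. The complementary event has probability at most $\gamma_p'+o(1)$, where $\gamma_p'=\gamma_p+\mathbb P(\chi_p^2>4p)\to0$. In all cases the final error is at most $\|\Theta^{\mathrm{loc}}-\Theta\|_F+2\sqrt{p/t}$. By Lemma~\ref{lem:features}, the fourth moment of this bound is at most $Cp^2/t^2$ for large $t$. The Cauchy--Schwarz inequality gives
\[
\limsup_{t\to\infty}\ \sup_\Theta\ \frac tp\,\E\|\hat\Theta_{j,t}-\Theta\|_F^2\le\frac1s+C\sqrt{\gamma_p'} .
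\]

As $p\to\infty$, the rate divided by $p$ tends to $m\sum_{k<K}(d_k+\nu)/(K\ln(1+\zeta))$. Letting $\nu\to0$, $K\to\infty$ and $\zeta\to0$, in this order, gives $\frac m2\big(\frac f{1-f}+\frac fs\big)$. Finally, run the construction with any $s'\in(s,m)$ in place of $s$. It meets the target for all large $p$, and we let $s'\to s$.
\end{proof}

\begin{remark}
The rate vanishes as $\epsilon\to m-1$, which is the accuracy of purely local least squares. It grows like $(m-1)p/(2\epsilon)$ as $\epsilon\to0$. Theorem~\ref{thm:ind} thus describes the entire range between no cooperation and centralized accuracy.
\end{remark}

\subsection{Communication Between Neighbors Only}
Suppose now that a broadcast reaches only the speaker's neighbors in a connected graph, as in \cite{xin}. A \emph{connected dominating set} is a connected set of agents that contains, or is adjacent to, every agent.

\begin{theorem}\label{thm:graph}
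Fix $\epsilon>0$ in the standard case. Let $m,p\to\infty$ along a sequence of graphs that have connected dominating sets of size $o(m/\ln m)$. Then the least rate at which every agent can meet $\phi_\epsilon$, using broadcasts to neighbors only, is
\[
(1+o(1))\,\frac{mp}{2\epsilon}.
\]
This holds whether or not all agents must hold the same estimate.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:ind}. For the upper bound, take the protocol in the proof of Theorem~\ref{thm:common} for a fixed $\epsilon'<\epsilon$, with fixed small $\zeta$ and $\delta$. Below, $c$ denotes constants that depend only on these choices.

Root a spanning tree of the dominating set, and attach every other agent to a neighbor in the set. All agents will know an approximation $\tilde\Theta_k$ of $\bar\Theta_k$, with $\tilde\Theta_{-1}=0$. It replaces $\bar\Theta_k$ both as the output and in the distributions $\mathsf Q$.

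At time $t_k$, each tree agent decodes the reports of its attached agents. It sums $b_{i,k}-B_k\tilde\Theta_{k-1}$ over these agents and itself, and rounds each entry to an integer multiple of $\sqrt{u_k}/m$. The resulting integers are added exactly on the way up the tree. Since $\sqrt{u_k}$ grows geometrically, the root knows the sum of all reports so far to within $c\sqrt{u_k}$ per entry. It therefore knows $\bar\Theta_k$ to within $c/(m\sqrt{u_k})$ per entry. It rounds the difference from $\tilde\Theta_{k-1}$ to multiples of $1/(m\sqrt{u_k})$. The tree agents rebroadcast these integers, which define $\tilde\Theta_k$ and reach every agent.

Each entry of $\tilde\Theta_k-\bar\Theta_k$ is at most $c/(m\sqrt{u_k})=o(1/\sqrt{mu_k})$ in magnitude. Our bounds on the estimation error and on the mean of the square in \eqref{eq:klraw} thus change by factors $1+o(1)$. In particular, $\phi_\epsilon$ is met for large $m$. For $k\ge1$, every relayed integer has root mean square at most $cm^2$, so a universal code spends at most $c\ln m$ bits on it in expectation. Each tree agent sends at most $2p$ integers per reporting time. Relaying therefore adds $o(mp)$ to the rate. The last term of \eqref{eq:rate} is also $o(mp)$. Let $\delta\to0$, $\zeta\to0$ and $\epsilon'\to\epsilon$.
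\end{proof}

\begin{remark}
A connected graph of minimum degree $d\ge2$ has a connected dominating set of size $O(m\ln d/d)$ \cite{caro}. Theorem~\ref{thm:graph} therefore covers all connected graphs of minimum degree at least $(\ln m)^2$, however slowly gossip mixes on them.
\end{remark}

\section{The Communication Needed Before a Stopping Time}
In \cite{xin}, the agents follow the centralized estimate until a desired accuracy is reached, and then stop communicating. Lemmas~\ref{lem:error} and \ref{lem:bits} hold in finite time, so they bound the cost of any such plan.

\begin{theorem}\label{thm:finite}
In the standard case, let $0<\epsilon\le1$, and let $S\ge t_0\ge4n/\epsilon^2$ be integers. Suppose that a common estimate satisfies $\E\|\hat\Theta_t-\Theta\|_F^2\le(1+\epsilon)p/(mt)$ for all $\Theta$ and all $t_0\le t\le S$. Then
\[
\sup_\Theta\E N_S\ \ge\ \frac p2\Big(1+\frac m\epsilon\Big)\log_2\frac S{t_0}-Cmp .
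\]
\end{theorem}
\begin{proof}
We may assume that the left side is finite. Let $q=\epsilon/(1+\epsilon)$ and $r_t=qt+\pi^2$. Lemma~\ref{lem:error} and the inequality $\tr A^{-1}\ge n^2/\tr A$ give $\sum_i\tr P_{i,t}\le mnr_t$.

For $x\sim\N(0,I_n)$, the function $P\mapsto\E\ln(1+x^\top P^{-1}x)$ is decreasing and invariant under rotations. It is convex by an integral representation like that in \eqref{eq:integral}. Hence
\[
\frac1m\sum_i\E\ln(1+x^\top P_{i,t}^{-1}x)\ge\E\ln\Big(1+\frac{\|x\|^2}{r_t}\Big)\ge\frac n{r_t}-\frac{n(n+2)}{2r_t^2}\ge\frac n{qt}-\frac{Cn^2}{q^2t^2}.
\]
Summed over $t_0\le t<S$, the right side is at least $(n/q)\ln(S/t_0)-Cn$.

Apply Lemma~\ref{lem:bits} with the times $t_0,t_0+1,\dots,S$. We have $\E\beta_{i,S}=SI_n$. By Jensen's inequality and $\E\beta_{i,t_0}^{-1}=I_n/(t_0-n-1)$, we also have $\E\ln\det\beta_{i,t_0}\ge n\ln(t_0/2)$. Since $1/q-1=1/\epsilon$,
\[
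\Ent(\Pi_S\mid\Theta,Z)\ge\frac{mp}{2\epsilon}\ln\frac S{t_0}-Cmp .
\]
Finally, \eqref{eq:theta} gives $\MI(\Theta;\Pi_S\mid Z)\ge\frac p2\ln S-Cp$, and \eqref{eq:kraft} completes the proof.
\end{proof}

\begin{remark}
To reach a mean squared error $\alpha$, the agents can stop at $S=\lceil(1+\epsilon)p/(m\alpha)\rceil$. The protocol of Theorem~\ref{thm:common} meets the error bound at every time after its start, and does not use $S$. Thus, for large $p$ and as $S\to\infty$, knowing the stopping time in advance saves nothing to first order.
\end{remark}

\section{Numerical Example}
The experiment in \cite{xin} uses six agents and zero-mean isotropic features. The table evaluates our formulas for $m=6$ in the standard case, in total bits per parameter per doubling of time. The entries are lower bounds for every $p$, and are the optimal rates on the complete graph as $p\to\infty$.

\begin{center}
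\begin{tabular}{lccc}
\hline
Error relative to centralized least squares & $2$ & $1.1$ & $1.01$\\
\hline
Common estimate & $3.5$ & $30.5$ & $300.5$\\
Individual estimates & $2.4$ & $24.99$ & $249.999$\\
\hline
\end{tabular}
\end{center}

In high dimension, an agent can reduce its error from six times to twice the centralized value when each agent sends $0.4$ bits per parameter per doubling. Coming within one percent costs about a hundred times as much.

\section{Conclusion and future work}
We determined, in high dimension, the number of broadcast bits needed to follow centralized least squares at all large times. The answer is a convex program for a common estimate with heterogeneous features, and a closed formula for individual estimates in the standard case.

Several questions remain. Our lower bounds hold for every $p$, but we have not found the exact constant for a fixed small $p$. We have also not found it for individual estimates with heterogeneous features, or for graphs such as paths, where the cost of relaying is not negligible. Finally, our protocols use shared randomness and the matrices $F_i$, and it would be useful to remove both requirements.

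\begin{thebibliography}{99}\small
\bibitem{kar} S. Kar, J. M. F. Moura and K. Ramanan, ``Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{sahu} A. K. Sahu, D. Jakoveti\'c and S. Kar, ``Communication optimality trade-offs for distributed estimation,'' arXiv:1801.04050.
\bibitem{xin} L. Xin, G. Chiu and S. Sundaram, ``Finite sample guarantees for distributed online parameter estimation with communication costs,'' arXiv:2209.06678.
\bibitem{duchi} J. C. Duchi, M. I. Jordan, M. J. Wainwright and Y. Zhang, ``Optimality guarantees for distributed statistical estimation,'' arXiv:1405.0782.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' arXiv:1506.07216.
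\bibitem{cai} T. T. Cai and H. Wei, ``Distributed Gaussian mean estimation under communication constraints: Optimal rates and communication-efficient algorithms,'' arXiv:2001.08877.
\bibitem{oohama} Y. Oohama, ``Rate-distortion theory for Gaussian multiterminal source coding systems with several side informations at the decoder,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{ptr} V. Prabhakaran, D. Tse and K. Ramchandran, ``Rate region of the quadratic Gaussian CEO problem,'' \emph{Proc. ISIT}, 2004.
\bibitem{xu} Y. Xu and Q. Wang, ``Rate region of the vector Gaussian CEO problem with the trace distortion constraint,'' \emph{IEEE Trans. Inf. Theory}, 2016.
\bibitem{ekrem} E. Ekrem and S. Ulukus, ``An outer bound for the vector Gaussian CEO problem,'' \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{su} H.-I. Su and A. El Gamal, ``Distributed lossy averaging,'' arXiv:0901.4134.
\bibitem{tanaka} T. Tanaka, K.-K. K. Kim, P. A. Parrilo and S. K. Mitter, ``Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs,'' \emph{IEEE Trans. Autom. Control}, 2017.
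\bibitem{kostina} V. Kostina and B. Hassibi, ``The CEO problem with inter-block memory,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{thinning} A. Neufeld, A. Dharamshi, L. L. Gao and D. Witten, ``Data thinning for convolution-closed distributions,'' \emph{J. Mach. Learn. Res.}, 2024.
\bibitem{sfrl} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{bjks} Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, ``An information statistics approach to data stream and communication complexity,'' \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem{gill} R. D. Gill and B. Y. Levit, ``Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1995.
\bibitem{barnes} L. P. Barnes, Y. Han and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, 2020.
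\bibitem{diggavi} S. N. Diggavi and T. M. Cover, ``The worst additive noise under a covariance constraint,'' \emph{IEEE Trans. Inf. Theory}, 2001.
\bibitem{elias} P. Elias, ``Universal codeword sets and representations of the integers,'' \emph{IEEE Trans. Inf. Theory}, 1975.
\bibitem{wz} A. D. Wyner and J. Ziv, ``The rate-distortion function for source coding with side information at the decoder,'' \emph{IEEE Trans. Inf. Theory}, 1976.
\bibitem{matching} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{caro} Y. Caro, D. B. West and R. Yuster, ``Connected domination and spanning trees with many leaves,'' \emph{SIAM J. Discrete Math.}, 2000.
\end{thebibliography}
\end{document}
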